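# Selection Can Sustain Cyclicity: When Similar Competitors Fail to Form Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cebra and Strang showed that the cyclic share of competition is $O(\kappa^2)$ in a population with trait spread $\kappa$, provided the population contracts at a common rate in all directions about a point where the performance gradient is nonzero. Does selection deliver this suppression? We prove sharp lower bounds for an open and dense set of $C^3$ symmetric zero-sum games on compact trait spaces with corners. Under the continuous-time replicator dynamic, started from any positive Lipschitz density, cyclicity vanishes if and only if the equilibrium is a single point on a face of dimension at most one. At a pure equilibrium we compute the limiting cyclic share, which can be arbitrarily close to one even if the gradient vanishes nowhere. We then add diffusive mutation at a small rate $\mu$, in a connected, smoothly bounded space of at least three traits. Every steady state has cyclic share at least of order $\mu^{1/3}$. Pure boundary equilibria attain this order, so the best rate is $\kappa^{4/3}$ rather than $\kappa^2$. Finally, in an ensemble of random quadratic games on the $T$-cube, the replicator dynamic concentrates at a point of nonzero gradient with probability $1-2^{-T}$, but removes cyclicity with probability only $(T+1)2^{-T}$.

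## 1 Introduction

### 1.1 Motivation

Selection often makes competitors similar, and similar competitors can usually be ranked. Can the survivors of selection be ranked?

Cebra and Strang [1] proposed this two-step mechanism to explain why hierarchies are common. A smooth performance function is nearly linear on a small neighborhood, and a linear performance function is a difference of ratings. So, if a population of spread $\kappa$ sits where the performance gradient is nonzero, cycles account for a fraction $O(\kappa^2)$ of competition. In a sequel [2], they proved that a fixed number of agents sampled from such a population form a hierarchy with probability tending to one.

Both papers identify an exception. The gradient vanishes at an interior equilibrium, and cycles may survive there. For quadratic games and Gaussian populations, the surviving share is computed in [2, Equations (15) and (16)]. At a boundary equilibrium the gradient is typically nonzero, and both papers expect hierarchy, at the quadratic rate [2, Table 1].

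We show that this expectation fails on every face of dimension two or more. The concentration theory assumes that all eigenvalues of the trait covariance have order $\kappa^2$ [1, Lemmas 3 and 7]. Selection violates that assumption, because it removes variation fastest in the directions that would have ranked the competitors. For generic smooth games, we determine exactly when the replicator dynamic suppresses cyclicity, and how much suppression mutation can restore in a smoothly bounded trait space. We do not assume that the population is Gaussian, starts near an equilibrium, or converges.

### 1.2 Definitions

The trait space $\Omega\subset\mathbb R^T$ is a compact domain with corners. That is, each $z\in\Omega$ is the origin of a smooth chart $(u,v)\in\mathbb R^d\times\mathbb R^{T-d}$ in which $\Omega$ is given by $v\ge0$. Balls, cubes and simplices are examples. We call $\{v=0\}$ the *face* through $z$, and $d$ the number of *free traits* at $z$. Thus $d=T$ in the interior, $d=1$ on an edge, and $d=0$ at a vertex. We always take the $u$ directions to be orthonormal at $z$.

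A *game* is a $C^3$ function on $\Omega\times\Omega$ with $f(x,y)=-f(y,x)$. It records the advantage of $x$ over $y$. A measure in either argument denotes an average. The matrix of mixed partials $H_{xy}(z,z)$ is skew-symmetric.

Draw $X,X',X''$ independently from a population $\pi$, and set
$$r(x)=f(x,\pi),\qquad \operatorname{curl}f=f(X,X')+f(X',X'')+f(X'',X).$$
Expanding the square of the curl gives
$$\mathbb E[f(X,X')^2]=2\,\mathbb V[r(X)]+\tfrac13\mathbb E[(\operatorname{curl}f)^2].\tag{1}$$
We use two measures of cyclicity:
$$\chi(\pi)=\frac{\mathbb E[(\operatorname{curl}f)^2]}{3\,\mathbb E[f(X,X')^2]},\qquad \tau(\pi)=\Pr\{X,X',X''\text{ form a rock-paper-scissors cycle}\}.$$
The *cyclic share* $\chi$ equals $1-2\rho$ in the notation of [1]. By the trait-performance theorem [3], the Helmholtz–Hodge components on a connected network with $E$ edges and $L$ independent loops satisfy $\mathbb E\|F_c\|^2/\mathbb E\|F\|^2=\chi L/E$. The *spread* $\kappa$ is defined by $\kappa^2=\operatorname{tr}\operatorname{Cov}[X]$.

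### 1.3 Selection Mechanisms

We study the replicator dynamic
$$\partial_t\pi_t(x)=f(x,\pi_t)\,\pi_t(x),\tag{2}$$
and the steady states that result from adding diffusive mutation,
$$\mu\Delta\pi+f(\cdot,\pi)\,\pi=0\ \text{ in }\Omega,\qquad \partial_n\pi=0\ \text{ on }\partial\Omega.\tag{3}$$
These are the models analyzed for quadratic games in [2]. For well-posedness of (2) see [4], and for a latent space analysis of its zero-sum dynamics see [5].

Several ingredients of our proofs have precedents. Akin and Losert [6] showed that a relative entropy is conserved in finite zero-sum games with an interior equilibrium. Our identity (8) is an asymptotic substitute for that law. Wang and Chizat [7] assume conditions like (R1) and (R2) below, on a torus, and use a Lyapunov function that combines weights and positions to study a particle algorithm.

Semiclassical methods have been applied to mutation–selection balance in [8], among other places. The separation of a boundary state into Airy and oscillator factors is known from the confined Stark effect [9], and our tail estimates follow Agmon [10]. The sign-flipping argument behind Corollary 1 is borrowed from work on random games and ecosystems [11, 12].

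### 1.4 Overview

Why should cycles survive at a boundary? After time $t$, the remaining competitors are those within about $1/t$ of the best performance. They fill a cap of depth $1/t$ and width $t^{-1/2}$. Their ratings differ by order $1/t$. The cyclic interaction is a product of two displacements along the cap, so it also has order $1/t$. It is skew-symmetric, so it disappears when the cap has fewer than two wide directions.

Mutation changes the depth to $\mu^{1/3}$ and the width to $\mu^{1/4}$. The cyclic share then has order $(\mu^{1/2}/\mu^{1/3})^2=\mu^{1/3}$.

Section 2 makes these statements precise and extends them to mixed equilibria. Section 3 gives two examples. All proofs are in the Appendix.

## 2 Results

### 2.1 Local Expansion at Equilibrium

An *equilibrium* is a probability measure $\pi_*$ such that
$$q(y):=f(\pi_*,y)\ge0\quad\text{for all }y\in\Omega.$$
Suppose that $\pi_*=\sum_{i=1}^kp_i\delta_{z_i}$ with distinct $z_i$ and all $p_i>0$, and let $z_i$ have $d_i$ free traits. Since $f(\pi_*,\pi_*)=0$, the function $q$ vanishes at every $z_i$. In the chart at $z_i$,
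$$q=b_i\cdot v+\tfrac12u^\top S_iu+O(|v|^2+|u||v|+|u|^3).\tag{4}$$
Here $S_i$ is the Hessian of the restriction of $q$ to the face, so it includes the effect of boundary curvature.

Let $M_{ij}=f(z_i,z_j)$, and let $G_{ij}$ be the $u$-gradient of $f(\cdot,z_j)$ at $z_i$. For $w\in\mathbb R^k$, define
$$\Lambda w=\Big(\sum_jM_{ij}w_j,\ \sum_jG_{ij}w_j\Big)_{i\le k}.$$
Equation (4) implies $\Lambda p=0$. When $k=1$ we drop the index $i$, and write $A$ for the $d\times d$ restriction of $H_{xy}(z,z)$ to the $u$ directions.

Call $f$ **regular** if it has a finitely supported equilibrium such that:

- **(R1)** $q$ vanishes only at $z_1,\dots,z_k$;
- **(R2)** each $b_i$ has positive entries and each $S_i$ is positive definite;
- **(R3)** the kernel of $\Lambda$ is spanned by $p$;
- **(R4)** if $k\ge3$, then $M_{ij}\ne0$ for $i\ne j$, and if $k=1$ and $d\ge2$, then $A\ne0$.

**Lemma 1 (Regular Games are Generic):** *Regular games are open and dense among all games on $\Omega$ in the $C^3$ topology. A regular game has exactly one equilibrium.*

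Partition $\Omega$ into cells $\Omega_i$ according to the nearest $z_i$. We will describe the population in each cell after rescaling. A quantity is *negligible* if it is smaller than every power of the small parameter, $1/t$ or $\mu$. A rescaled population *has profile* $P$ if, after discarding an event of negligible probability, its density differs from $P/\int P$ by $o(1)$ in $L^1$ with every polynomial weight. Thus profiles determine both limiting probabilities and limiting moments.

### 2.2 Concentration by Selection

What shape does selection give a population? Set
$$R_i(\xi,\zeta)=\tfrac12\xi^\top S_i\xi+b_i\cdot\zeta,\qquad \zeta\ge0.$$

**Lemma 2 (Shape of a Selected Population):** *Let $f$ be regular, and let $\pi_t$ solve (2) from a positive Lipschitz density on $\Omega$. Then the masses $\pi_t(\Omega_i)$ stay bounded away from zero. Conditional on $\Omega_i$, the variables $(\xi,\zeta)=(\sqrt t\,u,\,tv)$ have profile $\exp(\theta_i(t)\cdot\xi-R_i)$ for some bounded vectors $\theta_i(t)$. If $k=1$, then $\theta(t)\to0$.*

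The lower bound on the masses matters, since a population that cycled through ever more nearly monomorphic states could look hierarchical at each instant. With that possibility excluded:

**Theorem 1 (Cyclicity under Selection):** *Let $f$ be regular, and let $\pi_t$ solve (2) from a positive Lipschitz density on $\Omega$.*

1. *If the equilibrium is a single point with $d$ free traits, then $\kappa\to0$ and*
$$\lim_{t\to\infty}\chi(\pi_t)=\frac{a}{a+2T-d},\qquad a=\|S^{-1/2}AS^{-1/2}\|_{\rm Fro}^2.\tag{5}$$
*If $d\ge2$, then $\chi(\pi_t)$ and $\tau(\pi_t)$ have positive limits. If $d\le1$, then $\chi(\pi_t)=O(\kappa^2)$ and $\tau(\pi_t)\to0$.*
2. *If the equilibrium is not a single point, then $\liminf\chi(\pi_t)>0$ and $\liminf\tau(\pi_t)>0$.*

*In particular, if $\partial\Omega$ is smooth and $T\ge3$, then both measures of cyclicity have positive lower limits.*

For a quadratic game with $d=T$, Equation (5) recovers the interior formula of [1, 2]. Moving the equilibrium to a smooth boundary only removes one direction from $S$ and $A$, and replaces $T$ with $T+1$ in the denominator. The limit does not depend on how similar the competitors were initially.

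### 2.3 Concentration with Mutation

Now suppose that $\Omega$ is connected, $\partial\Omega$ is smooth, and $T\ge3$. Near the boundary, take $v$ to be the distance to $\partial\Omega$. Let $\operatorname{Ai}$ be the Airy function, let $-\alpha\approx-1.019$ be the largest zero of $\operatorname{Ai}'$, and set
$$\gamma=\operatorname{Ai}(-\alpha)\Big/\int_{-\alpha}^\infty\operatorname{Ai}(s)\,ds\approx0.662.$$

**Lemma 3 (Shape at Mutation–Selection Balance):** *Let $\Omega$ be as above and let $f$ be regular. For every $\mu>0$, some positive probability density $\pi^\mu$ solves (3). Any choice of such solutions converges weakly to $\pi_*$ as $\mu\to0$. Conditional on $\Omega_i$, in charts centered at suitable points $x_i\to z_i$, the variables $\xi=\mu^{-1/4}u$ and $\zeta=(b_i/\mu)^{1/3}v$ have profile*
$$\Phi_i(\xi,\zeta)=\exp\Big(-\frac{\xi^\top S_i^{1/2}\xi}{2\sqrt2}\Big)\operatorname{Ai}(\zeta-\alpha).$$
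*If $z_i$ is interior, then $\zeta$ and the Airy factor are omitted.*

**Theorem 2 (Cyclicity under Mutation):** *Let $\Omega$ be connected with smooth boundary, let $T\ge3$, and let $f$ be regular. There is a $c>0$ such that, for all small $\mu$, every positive probability density solving (3) satisfies*
$$\chi\ge c\,\mu^{1/3}\qquad\text{and}\qquad\chi\ge c\,\kappa^{4/3}.$$
*More precisely, write $a'=\|S^{-1/4}AS^{-1/4}\|_{\rm Fro}^2>0$ when $k=1$. As $\mu\to0$:*

1. *If the equilibrium is a boundary point $z$, then $b=|\nabla_xf(z,z)|$ and*
$$\chi\sim\frac{a'}{\gamma\,b^{4/3}}\,\mu^{1/3},\qquad \kappa^2\sim\sqrt{2\mu}\,\operatorname{tr}S^{-1/2}.$$
2. *If the equilibrium is an interior point, then $\chi\to a'/(a'+\operatorname{tr}S)$.*
3. *If the equilibrium is not a single point, then $\chi\to1$.*

Case 1 shows that both exponents are sharp. It also shows that mutation can promote hierarchy. Without mutation, the cyclic share at a smooth boundary tends to the positive constant (5). With rare mutation, every steady state is nearly transitive, because mutation replenishes variation along the gradient.

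## 3 Demonstration

### 3.1 A Game on the Ball

Let $\Omega$ be the unit ball in $\mathbb R^3$, fix $s\ne0$, and set
$$f(x,y)=x_3-y_3+s\,(x_1y_2-x_2y_1).$$
The performance gradient has length at least one everywhere, and the north pole beats every other competitor. Here $q=1-y_3$, so the game is regular with $d=2$, $S=I$, $b=1$ and $a=a'=2s^2$.

From a uniform start, the solution of (2) is $\pi_t\propto e^{tx_3}$. It collapses onto the pole with exponentially small tails. Nevertheless,
$$\chi(\pi_t)\to\frac{s^2}{s^2+2},$$
which can be any number in $(0,1)$. Thus smoothness, a nonzero gradient and light tails do not suffice for the concentration theorem of [1]. Some control of the shape of the covariance is essential. With mutation, $\chi\sim2s^2\mu^{1/3}/\gamma$. By Lemma 1, the positive limit and the exponent $1/3$ both survive every small perturbation of the game.

### 3.2 Random Performance Functions

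A cube has edges and vertices, so selection can produce hierarchy there. How often does it? Let $\Omega=[0,1]^T$ and
$$f(x,y)=g\cdot(x-y)-\tfrac12(|x|^2-|y|^2)+x^\top Hy.$$
Draw $g$ uniformly from the unit ball. Independently, draw a skew-symmetric $H$ with independent standard normal entries above the diagonal.

**Corollary 1 (Hierarchy is Rare in this Ensemble):** *Almost surely, $f$ is regular and its equilibrium is a single point $z$. The gradient $\nabla_xf(z,z)$ is nonzero with probability $1-2^{-T}$. Under (2), from any positive Lipschitz density,*
$$\Pr\{\chi(\pi_t)\to0\}=\Pr\{\tau(\pi_t)\to0\}=(T+1)\,2^{-T}.$$

With twenty traits, the gradient criterion predicts hierarchy in all but about one game in a million. Hierarchy forms in about twenty games in a million.

## 4 Discussion

For regular games under the replicator dynamic, the emergence of hierarchy is decided by the number of traits left free at equilibrium. The population must collapse to a single point, and constraints must pin all but at most one trait. Two free traits sustain cycles however similar the competitors become. In a smoothly bounded space of three or more traits, mutation can restore hierarchy at steady state, but no faster than $\kappa^{4/3}$.

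These conclusions concern infinite populations in continuous time, and Theorem 2 concerns steady states only. They do not exclude long hierarchical transients. They also do not cover the finite-population truncation selection simulated in [1], so they do not conflict with those experiments. It remains open which other selection rules obey the same classification.

## 5 Appendices

### 5.1 Supplemental Calculations

Throughout, $c,C>0$ are constants independent of $t$ and $\mu$.

**Proof of Lemma 1:**

*Uniqueness.* Let $\nu$ be any equilibrium of a regular game. Then $\int q\,d\nu=-f(\nu,\pi_*)\le0$. By (R1), $\nu=\sum w_j\delta_{z_j}$, and $f(\nu,\pi_*)=0$. The nonnegative function $f(\nu,\cdot)$ therefore vanishes at each $z_i$, and so does its $u$-gradient. Hence $\Lambda w=0$, and $w=p$ by (R3).

*Openness.* Let the weights $w_i$ vary, let points $y_i$ move in the faces through $z_i$, and put $\nu=\sum w_j\delta_{y_j}$. With one more unknown $\omega$, consider the square system
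$$f(y_i,\nu)=\omega,\qquad\nabla_uf(y_i,\nu)=0,\qquad\sum w_i=1.$$
It is $C^1$ in the unknowns and in $f$, and is solved by $(p,z,0)$. Suppose that $(\dot w,\dot u,\dot\omega)$ lies in the kernel of its linearization. Define the functional
$$\ell(\phi)=\sum_i\big[\dot w_i\phi(z_i)+p_i\dot u_i\cdot\nabla_u\phi(z_i)\big],$$
and let $\dot r(x)=\ell(f(x,\cdot))$. The linearized equations are
$$\dot r(z_i)=\dot\omega,\qquad\nabla_u\dot r(z_i)=S_i\dot u_i,\qquad\sum\dot w_i=0.$$
Since $f$ is alternating, $0=\ell(\dot r)=\sum p_i\dot u_i^\top S_i\dot u_i$, so $\dot u=0$. Then $\dot\omega=\sum p_i\dot r(z_i)=\sum\dot w_jq(z_j)=0$. Hence $\Lambda\dot w=0$, and $\dot w=0$.

The implicit function theorem now solves the system for every nearby game, and alternation forces $\omega=0$. The new function $q$ vanishes, together with its $u$-gradient, at the new atoms. On a fixed neighborhood of each $z_i$ it is strictly convex along the face and strictly increasing in each $v_j$. It is positive outside these neighborhoods. So $\nu$ is an equilibrium satisfying (R1) and (R2). Conditions (R3) and (R4) persist by continuity.

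*Density.* Approximate the given game in $C^3$ by an alternating polynomial. There are finitely many vertices. After a small polynomial perturbation, every even-sized principal submatrix of the payoff matrix between vertices is nonsingular.

A polynomial game has a finitely supported equilibrium $\pi_*$ [13]. Indeed, the minimax theorem gives an equilibrium, only finitely many of its moments matter, and Carathéodory's theorem matches these with finitely many atoms.

Choose a smooth $\phi\ge0$ on $\Omega$ that vanishes only at the atoms and equals $|u|^2+\sum_jv_j$ near each. Adding $\varepsilon(\phi(y)-\phi(x))$ to the game changes $q$ to $q+\varepsilon\phi$ and preserves $M$. This secures (R1) and (R2).

If all atoms are vertices, then $Mp=0$ forces $k$ to be odd. The condition on submatrices then gives (R3) and (R4).

Otherwise, say $d_1\ge1$. Consider perturbations of the form
$$\phi_1(x)\phi_2(y)-\phi_2(x)\phi_1(y),\qquad\int\phi_1\,d\pi_*=\int\phi_2\,d\pi_*=0.$$
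They leave $q$ unchanged. If $k=1$ and $d\ge2$, a small one with affine $\phi_1,\phi_2$ makes $A\ne0$.

If $k\ge2$, sums of them move $M$ to any nearby skew-symmetric matrix that annihilates $p$. A generic such matrix has a kernel of dimension at most two and, when $k\ge3$, no zero off-diagonal entries. If its kernel is spanned by $p$, we are done. If it is spanned by $p$ and an independent vector $p'$, choose $\phi_1$ vanishing at all atoms with $\nabla_u\phi_1(z_1)\ne0$, and $\phi_2$ with $\sum p'_j\phi_2(z_j)\ne0$. A suitable small multiple of this perturbation preserves $M$ and makes $\sum_jG_{1j}p'_j\ne0$. This secures (R3). $\blacksquare$

**Proof of Lemma 2:** Take $t$ large, and write
$$U_t=\int_0^tf(\cdot,\pi_s)\,ds,\qquad w_i(t)=\pi_t(\Omega_i),\qquad W_i(t)=\int_0^tw_i(s)\,ds,\qquad N=\sqrt{t\log t}.$$
Then $\pi_t=\pi_0e^{U_t}$. By (R1) and (R2), $q\asymp|u|^2+|v|$ near $z_i$, and $|y-z_i|\le C\sqrt{q(y)}$ on $\Omega_i$.

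*Step 1: cumulative payoffs.* We have $\|U_t\|_{C^2}\le Ct$. Integrating $\pi_t$ over a ball of radius $1/t$ about the maximum of $U_t$ gives $\max U_t\le C\log t$. On the other hand,
$$Q(t):=\sum_ip_iU_t(z_i)=\int_0^t\mathbb E_{\pi_s}[q]\,ds\ge0.$$
Thus $Q(t)$ and every $|U_t(z_i)|$ are $O(\log t)$. Taylor expansion along the face, with a step of length $N/t$ in the direction of the gradient, then gives $|\nabla_uU_t(z_i)|\le CN$.

For $y\in\Omega_j$ we have $\|f(\cdot,y)-f(\cdot,z_j)\|_{C^2}\le C\sqrt{q(y)}$. By Cauchy–Schwarz,
$$\Big\|U_t-\sum_jW_jf(\cdot,z_j)\Big\|_{C^2}\le C\sqrt{tQ(t)}\le CN.$$
Hence $\Lambda W=O(N)$. Since $\sum W_j=t$, condition (R3) yields
$$W(t)=tp+O(N),\qquad U_t=-tq+V_t,\qquad\|V_t\|_{C^2}\le CN.\tag{6}$$

*Step 2: Laplace approximation.* Put
$$\theta_i=t^{-1/2}\nabla_uV_t(z_i),\qquad e_i=\tfrac12\theta_i^\top S_i^{-1}\theta_i,\qquad\lambda_i=T-\tfrac12d_i.$$
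By (6), $|\theta_i|\le C\sqrt{\log t}$. On the core $\{x\in\Omega_i:tq(x)\le\log^2t\}$ we have $|\xi|^2+|\zeta|\le C\log^2t$. Equations (4) and (6), and the Lipschitz continuity of $\pi_0$, show that the density of $\pi_t$ on the core, in the variables $(\xi,\zeta)$, is
$$\big(1+O(t^{-2/5})\big)\,C_i\,t^{-\lambda_i}e^{U_t(z_i)}\,e^{\theta_i\cdot\xi-R_i}.$$

Throughout $\Omega_i$,
$$U_t-U_t(z_i)\le-tq+CN\sqrt q\le-\tfrac12tq+C\log t.$$
So the mass outside the core is negligible relative to the mass inside. The same is true of the profile $e^{\theta_i\cdot\xi-R_i}$, by the bound on $\theta_i$.

Under the profile, $\xi\sim\mathcal N(S_i^{-1}\theta_i,S_i^{-1})$, and the coordinates of $\zeta$ are independent exponentials with rates given by $b_i$. The profile has integral proportional to $e^{e_i}$ and gives $R_i$ mean $\lambda_i+e_i$. Therefore
$$\begin{aligned}\log w_i&=U_t(z_i)-\lambda_i\log t+e_i+\text{const}+o(1),\\ t\,\mathbb E_{\pi_t}[q\mid\Omega_i]&=\lambda_i+e_i+O(t^{-1/3}).\end{aligned}\tag{7}$$

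*Step 3: an asymptotic conservation law.* The second line of (7) gives
$$Q'(t)=t^{-1}\sum_iw_i(\lambda_i+e_i)+O(t^{-4/3}).$$
Fix a large $t_0$. By (6) and integration by parts, $\int_{t_0}^\infty(w_i(s)-p_i)\,ds/s$ converges. Hence
$$Q(t)=\sum_ip_i\lambda_i\log t+\int_{t_0}^t\sum_iw_ie_i\,\frac{ds}s+\text{const}+o(1).$$
Average the first line of (7) with weights $p_i$ and substitute. The terms in $\log t$ cancel, leaving
$$\sum_ip_i\log\frac1{w_i(t)}+\sum_ip_ie_i(t)+\int_{t_0}^t\sum_iw_ie_i\,\frac{ds}s=\text{const}+o(1).\tag{8}$$
Every term on the left is nonnegative. So each $w_i$ is bounded below and each $\theta_i$ is bounded.

If $k=1$, then $w=1$. The integral in (8) is increasing and bounded, so it converges, and hence so does $e(t)$. The limit of $e$ is zero because $\int^\infty e\,ds/s$ is finite. $\blacksquare$

**Proof of Theorem 1:**

*One atom.* For any $z\in\Omega$, Taylor expansion gives
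$$\begin{aligned}f(x,y)&=f(z,y)-f(z,x)+B(x,y),\\ B(x,y)&=(x-z)^\top H_{xy}(z,z)(y-z)+O(|x-z|^3+|y-z|^3).\end{aligned}\tag{9}$$
Only $B$ contributes to the curl. Take $z$ to be the equilibrium, so that $f(z,\cdot)=q$. By Lemma 2, jointly for the three agents and with all moments,
$$t\,f(X,X')\ \longrightarrow\ F=R(\xi',\zeta')-R(\xi,\zeta)+\xi^\top A\xi',$$
where the rescaled traits are independent with density proportional to $e^{-R}$.

The variable $R$ is half a chi-square with $d$ degrees of freedom plus $T-d$ independent unit exponentials. Thus $2\,\mathbb V[R]=2T-d$. The bilinear term has second moment $a$, and has mean zero conditional on either agent. Hence $\mathbb E[F^2]=2T-d+a$ and $\mathbb E[(\operatorname{curl}F)^2]=3a$. This proves (5).

The limit $F$ is a nonzero polynomial, so ties have probability zero, and $\tau(\pi_t)$ converges to the probability of a cycle under $F$.

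If $d\ge2$, then $S^{-1/2}AS^{-1/2}$ is nonzero and skew-symmetric. On some plane it acts as a nonzero multiple of a quarter turn. Place the three vectors $S^{1/2}\xi$ at equal spacing on the unit circle of that plane, and give the agents a common $\zeta$. Their values of $R$ agree, so they form a strict cycle. Nearby triples do too, so the limiting probability is positive.

If $d\le1$, then $A=0$, so $F$ is a rating difference and $\tau\to0$. In the chart, $x-z$ is the tangent vector $u$ plus $O(|u|^2+|v|)$. For $d=1$ this gives $\mathbb E[B^2]=O(t^{-3})$, and for $d=0$ it gives $\mathbb E[B^2]=O(t^{-4})$. Lemma 2 gives $\kappa^2\asymp t^{-1}$ when $d\ge1$, and $\kappa^2\asymp t^{-2}$ when $d=0$. Since $\mathbb E[f^2]\asymp t^{-2}$, we obtain $\chi=O(\kappa^2)$ for $d\le1$.

*Three or more atoms.* Since $Mp=0$ and there are no ties, every atom loses to another. The tournament on the atoms therefore contains a cycle, and so a cyclic triangle. By Lemma 2, fixed small neighborhoods of its three vertices retain mass bounded below. This bounds both $\tau$ and $\mathbb E[(\operatorname{curl}f)^2]$ below, while $f$ is bounded.

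*Two atoms.* Now $Mp=0$ forces $M=0$. By (R3) and $\Lambda p=0$, we may label the atoms so that $G_{11}\ne0$ and $G_{12}=-(p_1/p_2)G_{11}$. For $X\in\Omega_i$ and $X'\in\Omega_j$,
$$\sqrt t\,f(X,X')=G_{ij}\cdot\xi-G_{ji}\cdot\xi'+o(1),$$
both in $L^2$ and uniformly on bounded sets of rescaled traits. Thus $\mathbb E[f^2]=O(1/t)$.

Take two agents in $\Omega_1$ with $G_{11}\cdot\xi=1$ and $G_{11}\cdot\xi'=-1$, and one in $\Omega_2$ with $\xi''=0$. The rescaled advantages around the triangle tend to $2$, $p_1/p_2$ and $p_1/p_2$. By Lemma 2, a fixed small neighborhood of this configuration has probability bounded below. Hence $\tau\ge c$ and $\mathbb E[(\operatorname{curl}f)^2]\ge c/t$. $\blacksquare$

**Proof of Lemma 3:** Map each probability measure $\nu$ to the principal Neumann eigenfunction of $\mu\Delta+f(\cdot,\nu)$, normalized to have integral one. This map is weakly continuous, so it has a fixed point $\pi$ by the Schauder–Tychonoff theorem. Integrating the eigenvalue equation shows that the eigenvalue is $f(\pi,\pi)=0$. Thus solutions exist.

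Now let $\pi$ be any solution, and set $r=f(\cdot,\pi)$ and
$$\mathcal Q(\phi)=\int_\Omega\big(\mu|\nabla\phi|^2-r\phi^2\big).$$
For Lipschitz $h$, multiplying (3) by $h^2\pi$ and integrating by parts gives
$$\mathcal Q(h\pi)=\mu\int_\Omega|\nabla h|^2\pi^2.\tag{10}$$
In particular, $\mathcal Q\ge0$ on Lipschitz functions.

*Step 1: localization.* Test $\mathcal Q\ge0$ on a bump of radius $\mu^{1/3}$ at the maximum of $r$. This gives $\max r\le C\mu^{1/3}$, so every weak limit of $\pi$ is an equilibrium. By Lemma 1, $\pi\to\pi_*$, and hence $r\to-q$ in $C^3$.

Taking $h=1$ in (10) gives $\|\nabla\pi\|_2^2\le C\mu^{-1}\|\pi\|_2^2$. Nash's inequality, $\|\pi\|_2^{2+4/T}\le C\|\pi\|_{H^1}^2\|\pi\|_1^{4/T}$, then yields $\|\pi\|_2^2\le C\mu^{-T/2}$.

Taking $h=\exp(-r/\mu^{1/3})$ gives $\int(-r-C\mu^{1/3})h^2\pi^2\le0$. Split this integral according to whether $-r\le(C+1)\mu^{1/3}$. On that set, $h$ and $|r|/\mu^{1/3}$ are bounded, so $\int h^2\pi^2\le C'\|\pi\|_2^2$. It follows that
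$$\text{the integrals of }\pi^2\text{ and }\pi\text{ over }\{r\le-\mu^{3/10}\}\text{ are negligible.}\tag{11}$$

*Step 2: separation of variables.* Fix a boundary atom $z_i$. For an interior atom, use Euclidean coordinates and omit $v$, $\mathcal V$ and $E_v$ in what follows.

Let $x_i$ maximize $r$ on the closure of $\Omega_i$, and put $m=r(x_i)$. By (R1) and (R2), $x_i\to z_i$, and $x_i\in\partial\Omega$ for small $\mu$. Since $\pi(\Omega_i)\to p_i$, Step 1 gives $|m|\le\mu^{3/10}$.

Let $u$ be geodesic normal coordinates on $\partial\Omega$ about $x_i$, extended along the normals, with frames converging to the frame at $z_i$. The metric in $(u,v)$ is Euclidean up to $O(|u|^2+v)$, and
$$m-r=b_\mu v+\tfrac12u^\top S_\mu u+O(v^2+|u|v+|u|^3),\qquad b_\mu\to b_i,\quad S_\mu\to S_i.\tag{12}$$
Since $b_\mu\to b_i$, we may use $b_\mu$ in the definition of $\zeta$. The part of $\Omega_i$ where $r\ge-2\mu^{3/10}$ lies in
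$$D=\{v+|u|^2\le C\mu^{3/10}\}.$$

Write $\|\cdot\|$ for the norm of $L^2(du\,dv)$, and define
$$\mathcal V(\phi)=\int\big(\mu|\partial_v\phi|^2+b_\mu v\phi^2\big)\,du\,dv-E_v\|\phi\|^2,\qquad E_v=\alpha b_\mu^{2/3}\mu^{1/3},$$
$$\mathcal U(\phi)=\int\big(\mu|\nabla_u\phi|^2+\tfrac12u^\top S_iu\,\phi^2\big)\,du\,dv,\qquad E_u=\operatorname{tr}\big[(\mu S_i/2)^{1/2}\big].$$
These are the forms of the Neumann Airy operator, shifted by its lowest eigenvalue, and of the harmonic oscillator. Both are nonnegative. Their sum has the simple lowest eigenvalue $E_u$, with eigenfunction $\Phi_i$ and spectral gap at least $c\sqrt\mu$.

On $D$, the metric distorts nonnegative integrals by factors $1+O(\mu^{3/10})$, and $\mu^{3/10}(|m|+E_v)=o(\sqrt\mu)$. The remainder in (12) is $o(|u|^2)+o(\sqrt\mu)$, because $v^2\le C\mu^{3/5}$ and $|u|v\le\mu^{1/20}|u|^2+\mu^{-1/20}v^2$. So, uniformly over Lipschitz $\phi$ supported in $D$,
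$$\mathcal Q(\phi)=(1+o(1))(\mathcal U+\mathcal V)(\phi)+\big(E_v-m+o(\sqrt\mu)\big)\|\phi\|^2.$$

In the rescaled variables, $D$ grows like a negative power of $\mu$ in every direction, so cutting $\Phi_i$ off inside $D$ causes a negligible relative error. Testing $\mathcal Q\ge0$ on that function gives $m\le E_v+E_u+o(\sqrt\mu)$. Consequently,
$$(\mathcal U+\mathcal V)(\phi)\le2\mathcal Q(\phi)+\big(E_u+o(\sqrt\mu)\big)\|\phi\|^2.\tag{13}$$

*Step 3: convergence.* On $\Omega_i$, let $\eta$ equal one where $r\ge-\mu^{3/10}$, equal zero where $r\le-2\mu^{3/10}$, and be affine in $r$ between. Extend $\eta$ by zero, and put $\psi=\eta\pi$. Then $\int\psi\to p_i$, so $\|\psi\|\ge c$.

By (10) and (11), $\mathcal Q(\psi)$ is negligible. Equation (13) and the spectral gap show that $\psi$, rescaled and normalized in $L^2$, converges in $L^2$ to a positive multiple of $\Phi_i$.

To control moments, apply (13) to $h\psi$ with $h=(1+|\xi|^2)^n$. Equations (10) and (11) give $\mathcal Q(h\psi)\le C_n\sqrt\mu\,\|h\psi\|^2$, while $\mathcal U(h\psi)\ge c\sqrt\mu\,\||\xi|h\psi\|^2$. Hence
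$$\||\xi|h\psi\|^2\le C_n'\|h\psi\|^2.$$
At least half the mass of $(h\psi)^2$ therefore lies in $|\xi|^2\le2C_n'$, where $h$ is bounded. Thus $\|h\psi\|\le C_n''\|\psi\|$.

The same argument applies to $h=(1+\zeta)^n$. In that case $\mathcal Q(h\psi)\le C_n\mu^{1/3}\|h\psi\|^2$ and $\mathcal V(h\psi)\ge b_\mu^{2/3}\mu^{1/3}\int(\zeta-\alpha)(h\psi)^2$.

These bounds upgrade the $L^2$ convergence to convergence with every polynomial weight. Cauchy–Schwarz then gives convergence in $L^1$ with every polynomial weight. Finally, $\pi-\psi$ has negligible mass on $\Omega_i$ by (11). $\blacksquare$

**Proof of Theorem 2:** Under the profile of Lemma 3, $\xi\sim\mathcal N(0,\sqrt2\,S_i^{-1/2})$. The function $\phi(\zeta)=\operatorname{Ai}(\zeta-\alpha)$ satisfies $\phi''=(\zeta-\alpha)\phi$ and $\phi'(0)=0$. Integration by parts gives
$$\int_0^\infty(\zeta-\alpha)\phi\,d\zeta=0,\qquad\int_0^\infty(\zeta-\alpha)^2\phi\,d\zeta=\phi(0).$$
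Hence $\mathbb V[\zeta]=\gamma$.

Suppose that $k=1$. Then $\mu^{-1/4}(X-x_1)$ converges, with all moments, to the tangent vector $\xi$. This gives the formula for $\kappa^2$. Applying (9) at $x_1$ gives
$$\tfrac13\mathbb E[(\operatorname{curl}f)^2]\sim\mu\,\mathbb E[(\xi^\top A\xi')^2]=2a'\mu.$$
At a boundary point, (12) gives $\mathbb V[r]\sim\gamma b^{4/3}\mu^{2/3}$. At an interior point, it gives $\mathbb V[r]\sim\mu\,\mathbb V[\frac12\xi^\top S\xi]=\mu\operatorname{tr}S$. Substituting into (1) proves cases 1 and 2.

Suppose that $k\ge2$. By (11) and the bound on $\max r$, we have $\mathbb V[r]=O(\mu^{3/5})$. If $k\ge3$, then $\mathbb E[f^2]\to\sum p_ip_jM_{ij}^2>0$. If $k=2$, label the atoms so that $G_{11}\ne0$. Conditional on $X,X'\in\Omega_1$, the variable $\mu^{-1/4}f(X,X')$ converges to $G_{11}\cdot(\xi-\xi')$, so $\mathbb E[f^2]\ge c\sqrt\mu$. In both cases $1-\chi=2\mathbb V[r]/\mathbb E[f^2]\to0$.

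These asymptotics hold for every choice of steady states, so they hold uniformly over steady states. Since $\kappa$ is bounded, both lower bounds follow. $\blacksquare$

**Proof of Corollary 1:** Let $K=I-H$. Its principal submatrices are invertible, since $x^\top Kx=|x|^2$. For $J\subseteq\{1,\dots,T\}$, define
$$z_J=K_{JJ}^{-1}g_J,\qquad z_{J^c}=0,\qquad b=(Kz-g)_{J^c}.$$
Then $|z|^2=z^\top Kz=z\cdot g$, so $|z|\le|g|<1$ almost surely. Moreover,
$$f(z,y)=b\cdot y_{J^c}+\tfrac12|y-z|^2.$$
Let $\mathcal E_J$ be the event that all $T$ entries of $(z_J,b)$ are positive. On $\mathcal E_J$, the game is almost surely regular, with equilibrium $z$, free traits $J$, $S=I$ and $A=H_{JJ}$.

Given $H$, the map $g\mapsto(z_J,b)$ is linear and invertible, so the entries of $(z_J,b)$ are almost surely nonzero. For a diagonal sign matrix $\Sigma$, the substitution $(g,H)\mapsto(\Sigma g,\Sigma H\Sigma)$ preserves the law of the game and multiplies those entries by the corresponding signs. Hence $\Pr(\mathcal E_J)=2^{-T}$.

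By Lemma 1 these $2^T$ events are disjoint up to null sets, so almost surely exactly one occurs. The gradient $\nabla_xf(z,z)=g-Kz$ vanishes only when $J$ contains every trait. By Theorem 1, cyclicity vanishes exactly when $|J|\le1$, which holds for $T+1$ sets. $\blacksquare$

## References

1. C. Cebra and A. Strang, *Similarity suppresses cyclicity: why similar competitors form hierarchies*, arXiv:2205.08015 (2022).
2. C. Cebra and A. Strang, *The almost sure evolution of hierarchy among similar competitors*, arXiv:2402.06005 (2024).
3. A. Strang, K. C. Abbott and P. J. Thomas, *The network HHD: quantifying cyclic competition in trait-performance models of tournaments*, SIAM Review 64 (2022).
4. J. Oechssler and F. Riedel, *Evolutionary dynamics on infinite strategy spaces*, Economic Theory 17 (2001).
5. P. Lechon-Alonso, A. Dennehy, R. Bai, N. Sanchez, D. K. Wise, D. Sewell, D. Rosenbluth and A. Strang, *Disc game dynamics: a latent space perspective on selection and learning in games*, arXiv:2511.19346 (2025).
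6. E. Akin and V. Losert, *Evolutionary dynamics of zero-sum games*, Journal of Mathematical Biology 20 (1984).
7. G. Wang and L. Chizat, *An exponentially converging particle method for the mixed Nash equilibrium of continuous games*, arXiv:2211.01280 (2022).
8. T. Lorenzi and C. Pouchol, *Asymptotic analysis of selection-mutation models in the presence of multiple fitness peaks*, arXiv:1903.12421 (2019).
9. H. Cornean, D. Krejčiřík, T. G. Pedersen, N. Raymond and E. Stockmeyer, *On the two-dimensional quantum confined Stark effect in strong electric fields*, SIAM Journal on Mathematical Analysis 54 (2022).
10. S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press (1982).
11. F. Brandl, *The distribution of optimal strategies in symmetric zero-sum games*, Games and Economic Behavior 104 (2017).
12. C. A. Serván, J. A. Capitán, J. Grilli, K. E. Morrison and S. Allesina, *Coexistence of many species in random ecosystems*, Nature Ecology & Evolution 2 (2018).
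13. M. Dresher, S. Karlin and L. S. Shapley, *Polynomial games*, in Contributions to the Theory of Games I, Princeton University Press (1950).
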